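# EXACT REDUCTION OF A DISCONTINUOUS SYSTEM WITH ELLIPSOIDAL VELOCITY SETS TO A PROBLEM WITH ONE INTERMEDIATE INSTANT

Claude

*Autonomous unpublished manuscript*

Discontinuous control systems are considered whose velocity sets, on the two sides of a fixed smooth connected surface, are different constant ellipsoids centred at zero. All such systems are found for which Ashchepkov's auxiliary problem with one intermediate instant has the correct optimal value, whatever the endpoint data. Sliding must give no gain in speed. In addition, the surface must bound a convex region whose medium is at least as fast as the other in all tangential directions, or be a hyperplane, or be a quadric whose quadratic part is the difference of the two metrics. The last family includes saddle surfaces. For the systems of the last two kinds the maximum principle is shown to be sufficient for the time-optimality of a trajectory with one crossing. The rigidity of the conditions is illustrated by an example.

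**1. Statement of the problem.** Let $g\in C^3(R^n)$, $n\ge2$, and let the surface $S=\{g=0\}$ be nonempty and connected, with $g_x\ne0$ on $S$. We write $G^-=\{g\le0\}$, $G^+=\{g\ge0\}$, and $T=T_x$ for the space of vectors tangent to $S$ at $x$. Let $f^-,f^+$ be continuous mappings of a compact set $U\subset R^r$ onto the ellipsoids

$$E^\pm=\{v:\ |v|_\pm\le1\},\qquad |v|_\pm^2=v'A^\pm v$$

Here $A^-\ne A^+$ are symmetric positive definite matrices and the prime denotes transposition. We put

$$Q=A^+-A^-,\qquad Q(v,w)=v'Qw,\qquad Q(v)=Q(v,v)$$

Thus $Q(v)>0$ means that the medium filling $G^-$ is the faster one in direction $v$.

Following /1/, we compare two problems with the same endpoint data

$$\Phi_0(a,b,t_0,t_1)\to\min,\qquad \Phi_j(a,b,t_0,t_1)\le0,\ j\in J_1;\qquad \Phi_j(a,b,t_0,t_1)=0,\ j\in J_2$$
$$a=x(t_0)\in G^-,\qquad b=x(t_1)\in G^+$$

In the discontinuous problem (Problem C) the trajectory is a solution, in Filippov's sense /2/, of the system

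$$\dot x=f^-(u),\quad g(x)<0;\qquad \dot x=f^+(u),\quad g(x)>0\tag{1.1}$$

It may meet $S$ any number of times, and it may slide along $S$ with velocities from the set

$$V(x)=\{(1-\alpha)f^-(u)+\alpha f^+(u):\ u\in U,\ 0\le\alpha\le1\}\cap T_x$$

In the auxiliary problem (Problem D) we require only that, for some $\theta\in[t_0,t_1]$,

$$\dot x=f^-(u),\quad t<\theta;\qquad g(x(\theta))=0;\qquad \dot x=f^+(u),\quad t>\theta$$

No restriction is placed on the sign of $g$ along the two arcs. Controls are measurable, trajectories are absolutely continuous, and minima are global. By Filippov's measurable selection lemma /3/, every Lipschitz curve lying in $G^-$ with velocity in $E^-$, or in $G^+$ with velocity in $E^+$, is a trajectory of (1.1).

A process of Problem D is called *proper* if its first arc lies in $G^-$ and its second in $G^+$. It is then also a process of Problem C. The maximum principle of /1/ (Theorem 3) is obtained under two hypotheses. The function $g$ must have a single root along the optimal trajectory, and the problems must be *compatible*, that is, some optimal process of D must be admissible in C. We ask for which systems the passage from C to D is legitimate for all endpoint data at once. System (1.1) is called *reducible* if the infima in Problems C and D coincide for every choice of the functions $\Phi_j$.

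Let $\tau(a,b)$ be the infimum of the times of transfer from $a$ to $b$ in system (1.1). In Problem D a transfer from $a$ to $b$ is possible exactly when $t_1-t_0\ge\rho(a,b)$, where

$$\rho(a,b)=\min_{c\in S}\,\bigl(|c-a|_-+|b-c|_+\bigr)\tag{1.2}$$

Both functions are Lipschitz on $R^n\times R^n$. For $\tau$ this holds because any segment can be traversed with a velocity from $E^-\cap E^+$.

**2. Reducibility conditions. Theorem 1.** Under the assumptions of Sect. 1 the following statements are equivalent:

1) system (1.1) is reducible;

2) every point of $S$ has a neighborhood in which $\tau(a,b)=\rho(a,b)$ for all $a,b\in S$;

3) the sliding velocities satisfy

$$V(x)\subset\operatorname{co}\bigl((E^-\cup E^+)\cap T_x\bigr),\qquad x\in S\tag{2.1}$$

and at least one of the following cases occurs:

&nbsp;&nbsp;&nbsp;a) $G^-$ is convex and $Q\ge0$ on every $T_x$;

&nbsp;&nbsp;&nbsp;b) $G^+$ is convex and $Q\le0$ on every $T_x$;

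&nbsp;&nbsp;&nbsp;c) $S=\{\gamma=0\}$, $G^-=\{\gamma\le0\}$ and $\gamma_x\ne0$ on $S$, where

$$\gamma(x)=\varkappa\,x'(A^+-A^-)x+l'x+l_0,\qquad \varkappa\ge0\tag{2.2}$$

When these statements hold, the ends $(a,b,t_0,t_1)$ of any process of either problem are also the ends of a proper process made up of two straight segments. If $a,b\notin S$, then $g$ has a single root along this process. In particular, Problems C and D are compatible whenever D has a solution.

Notes. 1°. If $Q$ is semidefinite, one ellipsoid contains the other. Then (2.1) is automatic, and reducibility means convexity of the faster region. If, on the other hand, $Q$ takes both signs on even one tangent space, only the finite-dimensional family c) remains. For $n=3$ the surface is then a plane, a hyperboloid of one sheet or a hyperbolic paraboloid.

2°. Suppose that mixing of the two velocities on $S$ is forbidden ($\alpha=0$ or $1$), as is usual in geometrical optics. Then the theorem holds with (2.1) omitted, by the same proof. In general (2.1) is a real restriction, which depends on how $f^-$ and $f^+$ are coupled through $u$. See the note closing Sect. 6 and the example in Sect. 7.

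3°. The proof of sufficiency in case c) does not use the connectedness of $S$.

The implication 1) ⇒ 2) is obtained by taking the time-optimal problem with fixed ends. The implications 3) ⇒ 1) and 2) ⇒ 3) are proved in Sects. 5 and 6.

**3. Discussion of the results.** The replacement of a discontinuous system by a problem with intermediate conditions goes back to /4/. In /1/ compatibility is a hypothesis, and no test for it is given. The device of treating the arcs separately was developed for hybrid systems in /5/. In /6/ the value of a two-region problem is represented as an infimum, over all sequences of arcs, of the values of auxiliary problems, the number of switchings being assumed locally finite. Counterexamples in /7,8/ show that optimality can be lost when the sign restrictions on the arcs are dropped. Under transversality conditions the same papers recover suitable kinds of local optimality for a given solution.

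Theorem 1 concerns a narrower class of systems. For that class, however, it is global, necessary and sufficient, and assumes nothing about the optimal trajectory: neither transversality nor finiteness of the number of crossings. We know of no earlier criterion of this kind. Its necessity part is not claimed for disconnected or moving surfaces, or for other velocity sets.

The refraction law for anisotropic media is derived in /9,10/ as a stationarity condition. Global minimality is examined in /9/ for a straight line in the plane. Theorem 3 below proves it on the quadrics (2.2) in any dimension.

Cases a) and b) are elementary. The substance of Theorem 1 is that curved saddle surfaces can occur, and that they are rigid. This has an analog in the theory of billiards: billiards in confocal ellipsoids commute, and commuting nested convex billiards are confocal ellipsoids /11/. Indeed, a nondegenerate central quadric (2.2), written in suitable orthonormal coordinates for each of the two metrics, becomes a pair of confocal quadrics related by Ivory's affine map (see /12/). Those results are not used below. We do borrow two classical arguments. One is the proof by a pencil of conics that the common chords of a conic and a circle are equally inclined to the axes (Sect. 4). The other is the proof by the Codazzi equations that a surface of umbilics is a sphere or a plane (Sect. 6).

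**4. Composite systems.** We first show that on suitable quadrics the stages of a composite system (Problem B of /1/) can be permuted. Here the ellipsoids may have different centres and the surface may move. Let the velocity on stage $i$ range over the ellipsoid $(v-w_i)'A_i(v-w_i)\le1$, with $A_i$ positive definite. The possible increments of $(x,t)$ on this stage form the cone

$$K_i=\{(x,t):\ t\ge0,\ q_i(x,t)\le0\},\qquad q_i=(x-tw_i)'A_i(x-tw_i)-t^2$$

The two ends of the trajectory and all its junction points are required to lie on the set $\Gamma=\{\gamma(x,t)=0\}\subset R^{n+1}$, where $\gamma$ is a polynomial of degree at most two. Stages of zero duration are allowed.

**Theorem 2.** Let the forms $q_i$ and the quadratic part of $\gamma$ belong to one two-dimensional linear space. Then the set of attainable pairs of ends does not depend on the order of the stages.

Proof. It is enough to interchange two adjacent stages. We may suppose that their forms $q_1,q_2$ are not proportional, since otherwise the cones coincide. The quadratic part of $\gamma$ is then a linear combination of $q_1,q_2$. Let $a,c,b\in\Gamma$ and

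$$v=c-a\in K_2,\qquad w=b-c\in K_1,\qquad d=v+w$$

We must find $c^*\in\Gamma$ with $c^*-a\in K_1$ and $b-c^*\in K_2$. If $d\in K_1$ we take $c^*=b$, and if $d\in K_2$ we take $c^*=a$.

In the remaining case $v,w$ span a plane $\Pi$. Let $s$ be an affine coordinate on the line $t=1$ of this plane. On that line $q_i$ is a positive multiple of $(s-m_i)^2-r_i^2$ with $r_i\ge0$, and $K_i$ cuts out the segment $I_i=[m_i-r_i,m_i+r_i]$. The ray of $d$ passes between a point of $I_1$ and a point of $I_2$ and meets neither segment. Hence it strictly separates them.

The mapping $s\mapsto m_1+r_1^2/(s-m_1)$ takes $I_2$ continuously into $I_1$, and the analogous mapping with index 2 takes $I_1$ into $I_2$. A fixed point of their composition gives $s_1\in I_1$, $s_2\in I_2$ such that

$$(s_1-m_i)(s_2-m_i)=r_i^2,\qquad i=1,2$$

The corresponding vectors $e_1\in K_1$, $e_2\in K_2$ are therefore conjugate with respect to both forms. In the coordinates $\xi,\eta$ of this basis, the restrictions of $q_1,q_2$ to $\Pi$ and of $\gamma$ to $a+\Pi$ contain no term $\xi\eta$.

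The reflection $J(\xi,\eta)=(\xi,-\eta)$ preserves $q_1$ and fixes $e_1$, so it preserves $K_1\cap\Pi$. Likewise $-J$ preserves $K_2\cap\Pi$. Thus $w^*=Jw\in K_1$ and $v^*=-Jv\in K_2$. By the separation property, $d=\beta_1w^*+\beta_2v^*$ with $\beta_1,\beta_2>0$. We put $c^*=a+\beta_1w^*$, and it remains to show that $\gamma(c^*)=0$.

Consider the linear combinations of $\xi^2,\eta^2,\xi,\eta,1$ that vanish at the noncollinear points $a,c,b$. They form a two-dimensional space, which contains $\gamma$. This space also contains the product of the equations of the lines $ac$ and $c^*b$, because their directions $v,v^*$ are mirror images. For the same reason it contains the product for the lines $cb$ and $ac^*$. The two products are not proportional, since $v$ is parallel to neither $w$ nor $w^*$. They therefore span the space, and both vanish at $c^*$. The theorem is proved.

**5. Discontinuous systems. Sufficiency.** Let statement 3) of Theorem 1 hold. We first establish the inequality

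$$\rho(a,b)\le|c-a|_++|b-c|_-,\qquad a,c,b\in S\tag{5.1}$$

In case c) it follows from Theorem 2 with $q_1=|x|_-^2-t^2$ and $q_2=|x|_+^2-t^2$, since $q_2-q_1=Q$.

In case a) we claim that $Q(d)\ge0$ for every chord $d$ of $S$. If $Q(d)<0$, then $d$ is nowhere tangent to $S$, and $g_x'd$ has one sign on the connected surface $S$. Then $g$ has at most one root on any line of direction $d$, so $d$ is not a chord. Consequently

$$\rho(a,b)\le|b-a|_-\le|c-a|_-+|b-c|_-\le|c-a|_++|b-c|_-$$

Case b) is symmetric.

Now let $c\in S$, let $a,b$ be arbitrary, and let $c_1,c_2$ be minimizing points in (1.2) for $\rho(a,c)$ and $\rho(c,b)$. Apply (5.1) to $c_1,c,c_2$ and merge adjacent segments measured in the same norm. This gives

$$\rho(a,b)\le\rho(a,c)+\rho(c,b),\qquad c\in S\tag{5.2}$$

*Every process of Problem C lasts at least $\rho(a,b)$.* Let $Z$ be the nonempty compact set of instants at which $x(t)\in S$, with least and greatest elements $z_0,z_1$. The function $\varphi(t)=\rho(a,x(t))$ is Lipschitz, and $\varphi(z_0)\le|x(z_0)-a|_-\le z_0-t_0$.

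On a component $(s_1,s_2)$ of $[z_0,z_1]\setminus Z$ the trajectory stays in one open region. By (5.2),

$$\varphi(s_2)-\varphi(s_1)\le\rho(x(s_1),x(s_2))\le\min_\pm|x(s_2)-x(s_1)|_\pm\le s_2-s_1$$

Almost every $t\in Z$ is a limit from the right of points of $Z$, a point of differentiability of $x$ and $\varphi$, and satisfies $\dot x(t)\in V(x(t))$. By (2.1), $\dot x(t)=v_1+v_2$, where $v_1,v_2$ are tangent and $|v_1|_-+|v_2|_+\le1$. Using in (1.2) a point $x(t)+hv_1+o(h)$ of $S$, we find $\rho(x(t),x(t+h))\le h+o(h)$ as $h\downarrow0$. So $\dot\varphi(t)\le1$ by (5.2).

Integrating over $Z$ and summing over the components, we obtain $\varphi(z_1)\le z_1-t_0$. Hence $\rho(a,b)\le\varphi(z_1)+|b-x(z_1)|_+\le t_1-t_0$.

*The time $\rho(a,b)$ is realized by a proper process.* Let $a\in G^-$, $b\in G^+$, and let $c$ be a minimizing point in (1.2).

In case a) let $c_1$ be the last point of $[c,b]$ belonging to $G^-$. Then $c_1\in S$ and $Q(c_1-c)\ge0$, so $c_1$ is also minimizing. Moreover $[a,c_1]\subset G^-$ and $[c_1,b]\subset G^+$. Case b) is symmetric.

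In case c) suppose that $\gamma>0$ somewhere on $[a,c]$. Then $\gamma$ is strictly concave on this segment, so $Q(c-a)<0$, and $\gamma$ has a second root $c_1\in[a,c)$. This gives

$$|c_1-a|_-+|b-c_1|_+\le|c_1-a|_-+|c-c_1|_++|b-c|_+<\rho(a,b)$$

which is impossible. In the same way $\gamma\ge0$ on $[c,b]$.

If $a,b\notin S$, the broken line constructed meets $S$ only at its vertex. In cases a) and b) this follows from convexity and the choice of the vertex. In case c) a further root inside a segment would be a double root, and a nonzero quadratic polynomial cannot have three roots counted with multiplicity.

The broken line can be traversed in any time not less than $\rho(a,b)$. Thus Problem C, Problem D and the proper two-segment processes all have the same set of ends. This proves 1) and the final assertions of Theorem 1.

**6. Discontinuous systems. Necessity.** For $x\in S$ we put $N=g_x(x)$, $\Lambda(v,w)=v'g_{xx}(x)w$ and $\Lambda(v)=\Lambda(v,v)$. To a linear form $p$ on $T=T_x$ we assign vectors $v^\pm\in T$ by the conditions $(A^\pm v^\pm)'w=p(w)$, $w\in T$. We define a number $\mu$ and a quadratic form $k(p)$ by

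$$A^+v^+-A^-v^-=\mu N,\qquad k(p)=|v^-|_-^2-|v^+|_+^2=Q(v^-,v^+)\tag{6.1}$$

Choose a basis of $T$ in which the two metrics have matrices $I$ and $\operatorname{diag}(b_i)$. Then $v_i^-=p_i$, $v_i^+=p_i/b_i$ and $k=\sum(1-1/b_i)p_i^2$. So $k$ has the same signature as the restriction $Q|_T$, and its gradient is $2(v^--v^+)$. We call the point $x$ *mixed* if $Q|_T$ takes both signs. Statement 2) of Theorem 1 is assumed throughout this section, except in Lemma 2 and the closing note.

*Condition (2.1).* Suppose that $v\in V(x)$, produced by a control value $u$, violates (2.1). Then $N'f^-(u)$ and $N'f^+(u)$ are nonzero and of opposite signs. This persists near $x$, so the constant control $u$ generates a sliding trajectory $x(t)\in S$ with $x(0)=x$, $\dot x(0)=v$. By 2), $\rho(x,x(t))\le t$ for small $t>0$. Divide by $t$ in (1.2) and let $t\to0$ along a suitable sequence. We obtain $v=v_1+v_2$ with $v_1,v_2\in T$ and $|v_1|_-+|v_2|_+\le1$, a contradiction.

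**Lemma 1.** If $k(p)>0$, then $\Lambda(v^-)\ge0$. If $k(p)<0$, then $\Lambda(v^+)\le0$.

Proof. Let $|v^-|_-=1>|v^+|_+$ and suppose that $\Lambda(v^-)<0$. Take $a=x$ and $b=x+\varepsilon v^-+O(\varepsilon^2)\in S$, with $\varepsilon>0$ small. Then $g>0$ inside the segment $[a,b]$.

Put $L=|b-a|_-$ and $P=A^-(b-a)/L$. For all $w$ we have $P'w\le|w|_-$, with equality only for nonnegative multiples of $b-a$. As $\varepsilon\to0$, the restriction of $P$ to $T$ tends to $p$, and $p(w)\le|v^+|_+|w|_+$ on $T$. Hence $P'w<|w|_+$ for all nonzero chords $w$ of $S$ near $x$. For $c_1,c_2\in S$ near $x$ the minimizing point in (1.2) is also near $x$, and therefore

$$\rho(c_1,c_2)\ge P'(c_2-c_1)\tag{6.2}$$

with equality only if $c_2-c_1$ is a nonnegative multiple of $b-a$.

By 2), $\tau(a,b)=\rho(a,b)\le L$. Take a minimizing sequence of trajectories from $a$ to $b$; they remain within $O(\varepsilon)$ of $x$. On each choose a point $m$ with $P'(m-a)=L/2$. Let $c_1$ be the last point on $S$ reached not later than $m$, and $c_2$ the first reached not earlier. Between these points the trajectory lies in one region. Using 2) for the first and last portions and passing to a subsequence, we obtain limit points $c_1,c_2\in S$ and $m\in G^\pm$, for one of the two signs, such that

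$$L\ge\rho(a,c_1)+|m-c_1|_\pm+|c_2-m|_\pm+\rho(c_2,b)$$

For the sign minus, each term is at least the product of $P$ with the corresponding increment, and these products sum to $L$. So equality holds in every term and $m$ is the midpoint of $[a,b]$. This contradicts $m\in G^-$.

For the sign plus, the sum of the middle terms is at least $|c_2-c_1|_+\ge P'(c_2-c_1)$. Again equality holds throughout, which forces $c_1=c_2=m$. By the equality case of (6.2), $m$ is the midpoint of $[a,b]$. This contradicts $m\in S$.

The order of the two segments in (1.2) played no part, so the second assertion follows by interchanging the media. The lemma is proved.

The next lemma measures the gain from using the media in the opposite order.

**Lemma 2.** Let $|v^-|_-=|v^+|_+=1$ and $v^-\ne v^+$. Then there are points $a,b\in S$, at distance $O(\varepsilon)$ from $x$, for which

$$\rho(a,b)-\tau(a,b)\ge|\mu\Lambda(v^-,v^+)|\,\varepsilon^2+o(\varepsilon^2),\qquad\varepsilon\downarrow0\tag{6.3}$$

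Proof. Replacing $p$ by $-p$ changes the sign of $\mu$ but not that of $\Lambda(v^-,v^+)$. So we may assume $\mu\Lambda(v^-,v^+)\le0$. Fix a vector $e$ with $N'e=1$ and parametrize $S$ near $x$ by

$$X(\xi)=x+\xi+\chi(\xi)e,\qquad \chi(\xi)=-\tfrac12\Lambda(\xi)+O(|\xi|^3),\qquad \xi\in T$$

Put $a=X(-\varepsilon v^+)$, $b=X(\varepsilon v^-)$ and $P_\pm=A^\pm v^\pm$. Go from $a$ to $x$ along the curve $X(sv^+)$ with velocities in $E^+$, and then to $b$ along $X(sv^-)$ with velocities in $E^-$. Since $|v^\pm+\delta|_\pm=P_\pm'(v^\pm+\delta)+O(|\delta|^2)$, we have

$$\tau(a,b)\le P_+'(x-a)+P_-'(b-x)+O(\varepsilon^3)$$

Let $c=X(\varepsilon\xi_\varepsilon)$ be a minimizing point in (1.2); the vectors $\xi_\varepsilon$ are bounded. Comparison with the point $X(\varepsilon(v^--v^+))$ shows that each of their limit points $\xi$ satisfies

$$|\xi+v^+|_-+|v^--\xi|_+\le2=p(\xi+v^+)+p(v^--\xi)$$

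By the equality case of Cauchy's inequality, $\xi+v^+$ is a multiple of $v^-$ and $v^--\xi$ is a multiple of $v^+$. The vectors $v^\pm$ are independent, since they are distinct and $p(v^\pm)=1$. Hence $\xi_\varepsilon\to v^--v^+$.

Finally, $\rho(a,b)\ge P_-'(c-a)+P_+'(b-c)$. Subtracting the bound for $\tau$, we get

$$\rho-\tau\ge\mu N'(a+b-c-x)+O(\varepsilon^3)=\mu\bigl[\chi(-\varepsilon v^+)+\chi(\varepsilon v^-)-\chi(\varepsilon\xi_\varepsilon)\bigr]+O(\varepsilon^3)$$

The right-hand side equals $-\mu\Lambda(v^-,v^+)\varepsilon^2+o(\varepsilon^2)$. The lemma is proved.

**Lemma 3.** At every mixed point $\Lambda|_T=\nu Q|_T$ for some number $\nu\ge0$.

Proof. Put $\sigma(p)=\Lambda(v^-,v^+)$. We first show that $\sigma(p)=0$ whenever $k(p)=0$ and $v^-\ne v^+$. Near such a $p$ the form $k$ takes both signs, so Lemma 1 gives

$$\Lambda(v^-)\ge0\ge\Lambda(v^+)\tag{6.4}$$

Suppose that $\sigma(p)\ne0$. By 2) and Lemma 2, $\mu=0$ for all neighboring pairs $(x,p)$ with $k=0$, where now $x\in S$ varies too. Represent $p$ by the vector $P=A^-v^-$, write $B_\pm=(A^\pm)^{-1}$, and introduce on $S\times R^n$ the functions

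$$F_\pm(x,P)=N'B_\pm P,\qquad F(x,P)=P'(B_--B_+)P+\frac{F_+^2}{N'B_+N}$$

The vectors $P$ that occur are those with $F_-=0$. For them $v^+=B_+(P+\mu N)$, whence $\mu=-F_+/(N'B_+N)$ and $k=F$. Thus $F_+$ vanishes locally on the set $F_-=F=0$.

At our point the derivative of $F$ with respect to $x$ is zero, and its gradient with respect to $P$ is the nonzero tangent vector $2(v^--v^+)$. The gradient $B_-N$ of $F_-$ with respect to $P$ is not tangent. So $dF_-$ and $dF$ are independent, and $dF_+=\beta\,dF_-+\beta_1\,dF$ for some numbers $\beta,\beta_1$. The $P$-component of this equality, multiplied by $N$, gives $\beta=N'B_+N/N'B_-N>0$. The $x$-component gives $\Lambda(w,v^+)=\beta\Lambda(w,v^-)$ for all $w\in T$. Consequently

$$\Lambda(v^+)=\beta\sigma(p)=\beta^2\Lambda(v^-)\tag{6.5}$$

This contradicts (6.4) when $\sigma(p)\ne0$.

Since $k$ is indefinite, its nonsingular zeros are dense in the cone $k=0$. Hence $\sigma$ vanishes on the whole cone, and so it is a multiple of $k$. To see this, write $k=|y|^2-|z|^2$ in coordinates $(y,z,\zeta)$. Putting $y=z=0$, and then changing the signs of $y$ and $z$ separately, we find that $\sigma=\sigma_1(y)+\sigma_2(z)$. The equality $\sigma_1(y)=-\sigma_2(z)$ for all unit $y,z$ now gives $\sigma=\nu k$.

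By (6.1), the symmetric form $R=\Lambda-\nu Q$ on $T$ satisfies $R(v^-,v^+)=\sum R_{ij}p_ip_j/b_j=0$ for all $p$. So $R_{ij}(1/b_i+1/b_j)=0$, that is, $R=0$. Lemma 1, applied with $v^-$ a basis vector for which $b_i>1$, gives $\nu\ge0$. The lemma is proved.

*Surfaces with a mixed point.* Mixed points form an open subset of $S$, and on it $\nu\in C^1$. By Lemma 3,

$$dN=\nu Q\,dx+N\omega$$

for a scalar 1-form $\omega$ of class $C^1$. Exterior differentiation gives

$$(d\nu-\nu\omega)\wedge Q\,dx+N\,d\omega=0$$

Multiply this by $w\in T$. The forms $Q(w,\cdot)$ on $T$ span a space of dimension at least two, so $d\nu=\nu\omega$, and then $d\omega=0$. Locally $\omega=dh$, the function $\nu e^{-h}$ is a constant $2\varkappa\ge0$, and $e^{-h}N=2\varkappa Qx+l$. Thus near each mixed point some polynomial (2.2) vanishes on $S$, with $\gamma_x=rN$, $r>0$. In particular, $S$ is analytic there.

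Fix one such polynomial $\gamma$. If $\varkappa>0$, consider the form $\hat\gamma(x,s)=\varkappa Q(x)+s\,l'x+l_0s^2$ on $R^{n+1}$. At a regular point $x$ of the quadric $\gamma=0$ the vector $(x,1)$ is null for $\hat\gamma$ and lies outside its kernel. On its orthogonal complement, taken modulo the vector itself, $\hat\gamma$ is the restriction of $\varkappa Q$ to the tangent space of the quadric. Each index of inertia of this restriction is therefore one less than the corresponding index of $\hat\gamma$. It follows that both indices of $\hat\gamma$ are at least two, and that $Q$ is indefinite on the tangent space at every regular point.

The quadric is also connected. Indeed, its affine normal form is a graph, a cone, or $|y|^2=1+|z|^2$ with $\dim y\ge2$, possibly with additional free variables. For $\varkappa=0$ connectedness and indefiniteness are obvious.

Let $W$ be the set of mixed points of $S$ near which $\gamma=0$ and $\gamma_x=rN$, $r>0$, on $S$. It is open and nonempty, and on it $2\varkappa Q|_T=r\Lambda|_T$. At a limit point $x$ of $W$ these equalities hold with some $r\ge0$. If $r=0$, then $\gamma_x(x)=0$, $\varkappa>0$ and $Q|_T=0$. In that case $Q$ has rank at most two and $\gamma(y)=\varkappa Q(y-x)$, so $\hat\gamma$ has rank at most two, which is impossible. Hence $r>0$ and $x$ is mixed. Since $S$ is analytic near $x$, the identity $\gamma=0$ extends to a neighborhood of $x$ in $S$, and $x\in W$.

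So $W=S$. The surface $S$ is then open and closed in the connected set $\gamma=0$, and the two coincide. The functions $\gamma$ and $g$ have the same signs near $S$, and hence everywhere. This is case c).

*Surfaces without mixed points.* Divide $S$ into the set $S_0$ where $Q|_T=0$ and the open sets $S_1,S_2$ where $Q|_T$ is nonzero and, respectively, nonnegative or nonpositive. On $S_1$ we have $k(p)>0$ for a dense set of $p$, so $\Lambda|_T\ge0$ by Lemma 1. Likewise $\Lambda|_T\le0$ on $S_2$. If $S_0$ is nonempty, then $Q$ is a product of two linear forms and $T$ takes at most two values on $S_0$. Hence $\Lambda|_T=0$ in the interior of $S_0$.

Suppose that $S_1$ and $S_2$ are both nonempty. By connectedness so is $S_0$, and $Q=x_1x_2$ in suitable linear coordinates. Every $T_x$ contains the kernel of $Q$, for otherwise it would project onto the $(x_1,x_2)$-plane and $x$ would be mixed. Thus $S$ is a cylinder over a connected plane curve.

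Write $N/|N|=(\cos\vartheta,\sin\vartheta)$ and traverse this curve with velocity $w=(-\sin\vartheta,\cos\vartheta)$. Then $\dot\vartheta=\Lambda(w)/|N|$ and $Q(w)=-\frac12\sin2\vartheta$. The inequality $\Lambda(w)Q(w)\ge0$ therefore says that $\cos2\vartheta$ is nondecreasing. But $|\cos2\vartheta|<1$ at points of $S_1$ and $S_2$, while $|\cos2\vartheta|=1$ at some point between them. This is a contradiction.

Let, say, $S_2$ be empty. Then $Q|_T\ge0$ everywhere. Also $\Lambda|_T\ge0$ on a dense subset of $S$, and hence on all of $S$, so $G^-$ is locally convex. It is connected, since each of its points is joined to $S$ by a segment within it. By the Tietze–Nakajima theorem /13/, a closed connected locally convex subset of $R^n$ is convex. This is case a). If $S_1$ is empty we obtain case b). Theorem 1 is proved.

Note. If the two media are controlled independently ($U=E^-\times E^+$, $f^\pm(u)=u^\pm$), then (2.1) fails on every quadric (2.2) with $\varkappa>0$ that has mixed points. Here $V(x)=\operatorname{co}(E^-\cup E^+)\cap T$. Under (2.1), a form $p$ with $|v^\pm|_\pm=1$ would extend, by the Hahn–Banach theorem, to a linear form not exceeding one on $E^-\cup E^+$. This means $A^-v^-=A^+v^+$. Then $\mu=0$ wherever $k=0$, and (6.5) follows as before for $v^-\ne v^+$. However, Cauchy's inequality gives $Q(v^-)>0>Q(v^+)$, while $\Lambda|_T$ is a positive multiple of $Q|_T$. This contradicts (6.5).

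**7. Sufficient optimality conditions.** Consider the time-optimal problem with fixed ends, $g(a)<0<g(b)$. Let a proper process move along the segments $[a,c]$ and $[c,b]$, $c\in S$, with constant velocities $e^-,e^+$, where $|e^\pm|_\pm=1$. In Theorem 3 of /1/ the normalized adjoint vector equals $P_-=A^-e^-$ on the first segment and $P_+=A^+e^+$ on the second. In case c) the jump condition becomes Snell's law

$$P_+-P_-=\mu N,\qquad N=\gamma_x(c)\tag{7.1}$$

**Theorem 3.** Let (2.1) and case c) of Theorem 1 hold. Then every proper process of this form that satisfies (7.1) for some number $\mu$ is time-optimal among all processes of Problem C.

Proof. Write $c-a=s_-e^-$ and $b-c=s_+e^+$. By Sect. 5 it is enough to show that $\rho(a,b)\ge s_-+s_+$. Reversing the path, interchanging the media and replacing $\gamma$ by $-\gamma$ preserves the form (2.2) and changes the sign of $\mu$. So we may take $\mu\ge0$.

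We claim that $2\mu\varkappa s_-\le1$. Let $\mu>0$ and put $\beta=P_+'e^-=1+\mu N'e^-$. Since $[a,c]\subset G^-$, we have $\beta\ge1$. By Cauchy's inequality, $Q(e^-)=|e^-|_+^2-1\ge\beta^2-1$. The condition $\gamma(a)<0$ reads $\varkappa s_-Q(e^-)<N'e^-$. Therefore

$$\mu\varkappa s_-(\beta^2-1)<\beta-1$$

Hence $\beta>1$ and $\mu\varkappa s_-<1/(\beta+1)<1/2$, as claimed.

Now let $c+h$ be any point of $S$. Then $N'h=-\varkappa Q(h)$, so $P_-'h=P_+'h+\mu\varkappa Q(h)$. If $Q(h)\ge0$, then

$$|s_-e^-+h|_-\ge s_-+P_-'h\ge s_-+P_+'h$$

If $Q(h)<0$, the claim gives

$$|s_-e^-+h|_-^2=s_-^2+2s_-P_+'h+2\mu\varkappa s_-Q(h)+|h|_-^2\ge s_-^2+2s_-P_+'h+|h|_+^2\ge(s_-+P_+'h)^2$$

In both cases $|c+h-a|_-\ge s_-+P_+'h$. Adding the inequality $|b-c-h|_+\ge s_+-P_+'h$ completes the proof.

**Example.** Let $n=3$, let $U$ be the unit ball, and let

$$f^-(u)=u,\qquad f^+(u)=-Mu,\qquad M=\operatorname{diag}\bigl(\sqrt{2/3},\sqrt2,1\bigr),\qquad g=x_1^2-\lambda x_2^2-x_3$$

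Then $A^-=I$, $A^+=\operatorname{diag}(3/2,1/2,1)$ and $Q(x)=(x_1^2-x_2^2)/2$. The velocity $((1-\alpha)I-\alpha M)u$ lies in $E^-$ for $\alpha\le1/2$ and in $E^+$ for $\alpha\ge1/2$, so (2.1) holds. Every point of $S$ is mixed. By Theorem 1, the system is reducible if and only if $\lambda=1$.

For $\lambda=1$ neither region is convex and neither medium is the faster in all tangential directions. Nevertheless, any two points strictly on opposite sides of the saddle are joined, from $G^-$ to $G^+$, by a fastest trajectory with a single crossing. Every proper broken line obeying (7.1) is such a trajectory.

For $\lambda\ne1$ take $x=(1/2,0,1/4)$, where $N=(1,0,-1)$, and

$$v^-=\frac{(5,\sqrt{10},5)}{\sqrt{60}},\qquad v^+=\frac{(4,2\sqrt{10},4)}{\sqrt{60}}$$

These vectors are tangent, $|v^\pm|_\pm=1$, and

$$A^+v^+-A^-v^-=N/\sqrt{60},\qquad \Lambda(v^-,v^+)=\tfrac23(1-\lambda)$$

By Lemma 2 and continuity, every neighborhood of $x$ contains an open set of pairs of ends with $g(a)<0<g(b)$ and $\tau(a,b)<\rho(a,b)$. For these ends no trajectory along which $g$ has a single root is optimal, however close $\lambda$ is to one.
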